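\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\NN}{\mathtt{NN}}
\newcommand{\gO}{\mathrm{O}}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\dist}{dist}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\newtheorem{ex}{Example}

\title{Exact Approximation Rates of Group Convolutional Neural Networks\\ Based on Ridgelet Analysis on Orbit Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how fast depth-2 group convolutional neural networks (GCNNs) approximate, for every compact pooling group and every finite-dimensional representation. For the activation $\mathrm{ReLU}^k$, the optimal $L^2$ error of discretizing a continuous GCNN into $n$ channels with bounded total weight has the exact order $n^{-1/2-\beta}(\log n)^{\beta(\ell-1)}$. Here $\beta$ is the minimum of $(2k+1+r)/(2q)$ over the strata of nonzero filters, where a stratum is a $q$-parameter family of $r$-dimensional orbits, and $\ell$ is the length of the longest chain of strata attaining the minimum. So the rate is in general \emph{not} determined by the dimension of the orbit space: a null set of highly symmetric filters can dictate it. The same formula gives the metric entropy of the target class, and hence its exact minimax regression rate. Unbounded weights do not improve the exponent. Fully-connected networks with bounded total weight gain nothing from the symmetry of the target, so group convolution improves the rate if and only if the pooling group has infinite image. The proofs use ridgelets whose scale varies over the orbit space.
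\end{abstract}

\section{Introduction}

A \emph{group convolutional neural network (GCNN)} shares each filter across a group of transformations. Many such networks are known to be universal \cite{Maron,Yarotsky}. Sonoda, Ishikawa and Ikeda \cite{SII} gave a unified proof at depth 2: their ridgelet transform writes a target as an integral of convolutional neurons, and a Riemann sum turns the integral into a finite network. However, fully-connected networks (FNNs) are universal too. To see what is gained by sharing filters, one has to know \emph{how many channels} a given accuracy requires. The closing note of \cite{SII} points to this discretization problem.

For FNNs on $\RR^d$, the problem has a long history. The Monte Carlo rate $n^{-1/2}$ \cite{Barron} was improved by Makovoz \cite{Makovoz}, and Siegel and Xu \cite{SX} found the sharp exponent $\frac12+\frac{2k+1}{2d}$ for the activation $\mathrm{ReLU}^k$. For equivariant networks, the known bounds improve the constant in the Monte Carlo rate \cite{Lawrence,YZ}, or show that particular architectures match FNNs \cite{SHLSD}. (See \S\ref{sec:related}.)

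In this study, we find the exact order for every compact group. We first describe the model and the idea.

\paragraph{A Convolution Layer Followed by Pooling.}
Let $T$ be a continuous orthogonal representation of a topological group $G$ on a real Hilbert space, and let $H\le G$ be compact. The filters are taken from a $d$-dimensional $H$-invariant subspace $V$. With the convolution $(a*x)(g)=\ip{T_{g^{-1}}x,a}$ of \cite{SII}, a GCNN with $n$ channels and average pooling over $H$ is
\[
f_n(x)(gH)=\sum_{i=1}^n c_i\int_H\sigma\big((a_i*x)(gh)-b_i\big)\,\dd h .
\]
Trivial $H$ gives the network of \cite{SII}, and $H=G$ gives an invariant network. The pair $G=\mathrm{E}(p)$, $H=\gO(p)$ gives a network whose output is a scalar field on $\RR^p$. If $P$ is the orthogonal projection onto $V$, then $f_n(x)(gH)=f_n(PT_{g^{-1}}x)(H)$. So the network is determined by one $H$-invariant scalar function on $V$, and we work with this function.

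\paragraph{The Integral Representation.}
Replacing the sum by a signed measure $\gamma$ on the parameters $(a,b)$ gives a continuous GCNN $S[\gamma]$. Our main target class consists of all $S[\gamma]$ with $\|\gamma\|\le1$. It is the invariant part of the unit ball of the Barron, or variation, space.

\paragraph{The Ridgelet Transform of a Pooled Neuron.}
At scale $\delta$, a neuron has energy about $\delta^{2k+1}$, and directions more than $\delta$ apart are almost orthogonal. If the orbit of a filter contains $m$ such directions, pooling reduces the energy to $\delta^{2k+1}/m$. Symmetry therefore helps twice: there are fewer filters to choose from, and each pooled neuron is smoother.

\paragraph{Challenges and Contributions.}
Neither effect is uniform. Filters with a large stabilizer are rare, but pooling smooths them less, and between them and the generic filters lie infinitely many intermediate scales. We assign to each filter its own resolution and build an optimal discretization and a dual system of ridgelets on the resulting cells. We then count the cells by induction over slice representations. This yields the exact approximation rate (Theorem~\ref{thm:rate}), the exact entropy and minimax rates (Theorem~\ref{thm:ent}, Corollary~\ref{cor:stat}), and a separation from FNNs on the same targets (Theorem~\ref{thm:fnn}). For Sobolev targets, in contrast, only the dimension of the orbit space matters (Theorem~\ref{thm:sob}).

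\section{Notation and Basic Terminologies}

\paragraph{Notation.}
We fix $V=\RR^d$ with $d\ge2$, its unit ball $B$ and its unit sphere $\Sp$. We fix an integer $k\ge0$ and put $\kappa=2k+1$ and $\sigma(z)=z_+^k$, which is the step function for $k=0$. Norms and inner products of functions are those of $L^2(B)$ unless indicated. The norm of a measure is its total variation. The symbols $\lesssim$ and $\asymp$ hide positive constants that may depend on $d,k,H$ and on parameters declared fixed.

\subsection{Group Representation}\label{sec:slice}
Replacing $H$ by its image, we assume that $H$ is a closed subgroup of $\gO(d)$. Its Haar probability measure is written $\dd h$ or $|\cdot|$. The \emph{pooling operator} $\Pi f(x)=\int_Hf(h^{-1}x)\,\dd h$ is the orthogonal projection onto the invariant functions.

For $a\in V$, let $H_a$ be the stabilizer and let $N_a$ be the orthogonal complement of the tangent space of the orbit $Ha$ at $a$. The \emph{slice theorem} \cite[Ch.~VI]{Bredon} states that $[h,z]\mapsto h(a+z)$ is an equivariant diffeomorphism from a neighborhood of the zero section of $H\times_{H_a}N_a$ onto a neighborhood of $Ha$.

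\subsection{Approximation Error and Entropy}
For $\cF,\mathcal N\subset L^2(B)$, put $\Err(\cF,\mathcal N)=\sup_{f\in\cF}\inf_{g\in\mathcal N}\|f-g\|$. The \emph{entropy number} $e_n(\cF)$ is the infimum of the radii for which $2^n$ balls cover $\cF$. We use three standard facts.
\begin{itemize}
\item[(F1)] (Maurey, Carl \cite{Carl}.) The absolutely convex hull of $N$ vectors of norm at most $1$ in a Hilbert space satisfies $e_j\lesssim(\log(2+N/j)/j)^{1/2}$ for $j\ge1$, and $e_j\lesssim N^{-1/2}2^{-j/N}$ for $j\ge N$.
\item[(F2)] (Warren \cite{Warren}, Pollack and Roy \cite{PR}.) Any $m$ polynomials of degree at most $\Delta$ in $p$ real variables take at most $(C\Delta m)^p$ sign patterns in $\{-,0,+\}^m$, where $C$ is absolute.
\item[(F3)] (Gilbert, Varshamov.) The cube $\{\pm1\}^N$ contains at least $e^{N/8}$ points, any two of which differ in at least $N/4$ places.
\end{itemize}

\section{Functions on the Orbit Space $V/H$}

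\subsection{Exponent $\beta$ and Multiplicity $\ell$}
For $a\in V$, put
\[
r(a)=\dim Ha,\qquad q(a)=\dim\{z\in N_a: hz=z\text{ for all }h\in H_a\}.
\]
By the slice theorem, $q(a)$ is the dimension of the family of nearby orbits of the same type as $Ha$, that is, of the \emph{stratum} of $V/H$ through $a$. For $a\ne0$ we have $q(a)\ge1$, because $a\in N_a$. We write $r_0=\max r$ and $q_0=d-r_0=\dim V/H$.

\begin{dfn}\label{dfn:beta}
The \emph{exponent} is
\[
\beta=\min_{a\ne0}\frac{\kappa+r(a)}{2q(a)} .
\]
Let $Z_1$ be the set of minimizers. Let $Z_{j+1}$ consist of those $a\in Z_1$ that are limits of points $a'\in Z_j$ with $r(a')>r(a)$. These sets decrease and are eventually empty. The \emph{multiplicity} $\ell\ge1$ is the number of nonempty ones. For $n\ge2$, put
\[
\eps(n)=n^{-1/2-\beta}(\log n)^{\beta(\ell-1)} .
\]
\end{dfn}

\subsection{Local Resolution $\delta_t$ and Counting Function $N(t)$}
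\begin{dfn}
For $a\in V$ and $\delta,t>0$, put
\[
v(a,\delta)=\big|\{h:|ha-a|\le\delta\}\big|,\qquad
\delta_t(a)=\min\{\delta:\delta^\kappa v(a,\delta)\ge t\},\qquad
N(t)=t\int_\Sp\delta_t(a)^{-(d+\kappa)}\dd a .
\]
\end{dfn}
Thus $\delta_t(a)$ is the scale at which a pooled neuron with filter $a$ has energy about $t$. We will see that $N(t)$ is the order of the number of cells of this size needed to cover the parameter space modulo $H$.

\begin{prop}\label{prop:count}
For $0<t\le1$ and $0<\delta\le1$,
\[
N(t)\asymp t^{-1/(2\beta)}\log^{\ell-1}(2/t),\qquad \int_\Sp v(a,\delta)\,\dd a\lesssim\delta^{r_0}.
\]
\end{prop}
See Appendix~\ref{app:count} for the proof.

\section{Main Results}

\subsection{Continuous and Finite GCNNs}
Let $\Theta=\Sp\times[-2,2]$. For $\theta=(a,b)$, put $\sigma_\theta(x)=\sigma(a\cdot x-b)$ and $h\theta=(ha,b)$.

\begin{dfn}
For a finite signed measure $\gamma$ on $\Theta$, put $S[\gamma]=\int_\Theta\Pi\sigma_\theta\,\dd\gamma(\theta)$. For $1\le\Lambda<\infty$, define
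\[
\cB_H=\{S[\gamma]:\|\gamma\|\le1\},\qquad
\NN^H_n(\Lambda)=\Big\{\sum_{i=1}^nc_i\Pi\sigma_{\theta_i}:\theta_i\in\Theta,\ \sum_i|c_i|\le\Lambda\Big\}.
\]
In $\NN_n^H(\infty)$, all of $a_i\in\RR^d$ and $b_i,c_i\in\RR$ are unrestricted. The trivial group is denoted by $1$, so $\NN^1_n$ consists of FNNs.
\end{dfn}
Applying $\Pi$ shows that $\cB_H$ is exactly the set of $H$-invariant elements of the usual Barron ball $\cB_1$.

\subsection{Exact Approximation Rate}
\begin{thm}[Main Theorem 1/2]\label{thm:rate}
For every compact $H\le\gO(d)$, every $k\ge0$ and every fixed $1\le\Lambda<\infty$,
\[
\Err\big(\cB_H,\NN_n^H(\Lambda)\big)\asymp\eps(n)=n^{-1/2-\beta}(\log n)^{\beta(\ell-1)} .
\]
With unrestricted weights, $\eps(n\log n)\lesssim\Err(\cB_H,\NN_n^H(\infty))\lesssim\eps(n)$.
\end{thm}

\subsection{Optimality among All Methods}
\begin{thm}[Main Theorem 2/2]\label{thm:ent}
For every compact $H\le\gO(d)$ and every $k\ge0$, we have $e_n(\cB_H)\asymp\eps(n)$.
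\end{thm}
In particular, no model described by $n$ bits, whatever its depth or architecture, has worst-case error $o(\eps(n))$ on $\cB_H$.

\begin{cor}\label{cor:stat}
Suppose that we observe $m$ independent samples $(X,f(X)+\xi)$, where $f\in\cB_H$, $X$ is uniform on $B$, and $\xi$ is independent standard Gaussian noise. The minimax squared $L^2$ risk has the order
\[
m^{-\frac{1+2\beta}{2+2\beta}}(\log m)^{\frac{\beta(\ell-1)}{1+\beta}} .
\]
\end{cor}
This follows from Yang and Barron \cite[Theorem~6]{YB}. They consider uniformly bounded classes whose packing entropy $\mathcal M$ satisfies $\liminf_{\epsilon\to0}\mathcal M(c\epsilon)/\mathcal M(\epsilon)>1$ for some $c<1$, and show that the risk has the order $\epsilon^2$ determined by $\mathcal M(\epsilon)\asymp m\epsilon^2$. By Theorem~\ref{thm:ent} the condition holds, and the risk is of order $n/m$ where $n\asymp m\eps(n)^2$.

\subsection{Separation from Fully-Connected Networks}
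The class $\cB_H$ is smaller than $\cB_1$, so FNNs might also approximate it faster. They do not.

\begin{thm}\label{thm:fnn}
For every compact $H\le\gO(d)$ and every fixed $1\le\Lambda<\infty$,
\[
\Err\big(\cB_H,\NN_n^1(\Lambda)\big)\asymp n^{-1/2-\kappa/(2d)} .
\]
Moreover, $\beta>\kappa/(2d)$ if and only if $H$ is infinite.
\end{thm}

\subsection{Sobolev Targets}
Let $\cW^s_H$ consist of the restrictions to $B$ of the $H$-invariant functions in the unit ball of $W^{s,2}(\RR^d)$.

\begin{thm}\label{thm:sob}
For fixed $0<s\le(d+\kappa)/2$,
\[
(n\log n)^{-s/q_0}\lesssim\Err\big(\cW_H^s,\NN_n^H(\infty)\big)\lesssim n^{-s/q_0}.
\]
\end{thm}
The singular strata play no role here because the parameter distribution is square-integrable, so it cannot concentrate near them. Theorems~\ref{thm:rate}--\ref{thm:sob} are proved in Appendices~\ref{app:first}--\ref{app:last}.

\section{Examples}
We take ReLU, so $\kappa=3$ and FNNs have the rate $n^{-1/2-3/(2d)}$.

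\subsection{Finite Periodic Convolution and Permutations}
\begin{ex}
If $H$ is finite, then $r=0$ everywhere and $q=d$ at generic filters. So $\beta=3/(2d)$ and $\ell=1$. For cyclic shifts of images, and for permutations of sets or graphs, weight sharing can only change the constant.
\end{ex}

\subsection{Continuous Periodic Convolution}
\begin{ex}
Let the circle act by translation on the real trigonometric polynomials of degree at most $m\ge1$, so $d=2m+1$. Constant filters have $(r,q)=(0,1)$. All others have $r=1$ and $q\le2m$, with equality generically. The rate is $n^{-1/2-1/m}$, against $n^{-1/2-3/(4m+2)}$ for FNNs.
\end{ex}

\subsection{Orthogonal Group Acting on Point Clouds}
\begin{ex}
Let $\gO(p)$ act on $m$-tuples of vectors in $\RR^p$, so $d=pm$. A tuple of rank $j$ has $r=jp-j(j+1)/2$ and $q=jm-j(j-1)/2$. Hence
\[
\beta=\min_{1\le j\le\min(p,m)}\frac{3+jp-j(j+1)/2}{2jm-j(j-1)} .
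\]
If $m<p$, then $r\ge q$ for every $j$, and the error is $o(1/n)$ however large $d$ is. The exponent of FNNs on the same targets tends to $1/2$ as $d$ grows.
\end{ex}

\begin{ex}[A phase transition]
For pairs of vectors ($m=2$), independent pairs give the ratio $p/3$ and collinear pairs give $(p+2)/4$. The exact rate is
\[
n^{-1/2-p/3}\quad(2\le p\le5),\qquad n^{-5/2}(\log n)^2\quad(p=6),\qquad n^{-1-p/4}\quad(p\ge7).
\]
From $p=7$ on, the collinear filters determine the rate although they have measure zero.
\end{ex}

\section{Discussion}

\subsection{Related Works on Approximation Rates}\label{sec:related}
\paragraph{Fully-Connected Networks.}
The closest earlier work is that of Siegel and Xu \cite{SX}. For trivial $H$, they proved the upper rate in Theorem~\ref{thm:rate}, the sharpness of its exponent for bounded weights, and Theorem~\ref{thm:ent}. Their use of local polynomial approximation in the parameters and of almost orthogonal ridge functions is the model for our proof. Stratified sampling for networks is due to Makovoz \cite{Makovoz}, and sampling that preserves local moments goes back to Bourgain and Lindenstrauss \cite{BL}. Multiscale entropy bounds for convex hulls appear in \cite{CKP}, and localized ridgelets in \cite{Candes}. For Sobolev rates of FNNs, see \cite{Petrushev,MSX}. Lower bounds by counting signs of polynomial moments follow Maiorov \cite{Maiorov}.

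\paragraph{Equivariant Networks.}
Barron-type bounds with symmetry \cite{Lawrence,YZ} keep the exponent $1/2$. Siegel et al.\ \cite{SHLSD} prove H\"older rates for several equivariant architectures that match those of ordinary ReLU networks. Sonoda et al.\ \cite{SGXII} extend the ridgelet transform and Barron-type rates to infinite-dimensional inputs. We know of no earlier sharp rate for GCNNs over a general compact group.

\paragraph{Kernel Methods and Spectral Asymptotics.}
Tahmasebi and Jegelka \cite{TJ} showed that invariance replaces the dimension by that of the quotient in Sobolev kernel regression. Theorem~\ref{thm:sob} agrees with this principle, while Theorems~\ref{thm:rate} and~\ref{thm:ent} show that it does not extend to the class generated by the networks themselves. Logarithms governed by chains of isotropy types also occur in Ramacher's remainder estimate for the equivariant Weyl law \cite{Ramacher}. Here they occur in the leading order.

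\subsection{Review of Assumptions}
\paragraph{Group and Representation.}
The group $H$ need not be connected, and the action need not be free or irreducible. The filter space must be finite-dimensional, and our constants depend on it.

\paragraph{Pooling.}
Pooling is the exact Haar average. A quadrature with $m$ nodes would turn the network into an FNN with $nm$ neurons, to which Theorem~\ref{thm:fnn} applies. So the gain is in channels, parameters and samples, not in the number of evaluations of $\sigma$.

\paragraph{Norm and Weights.}
All errors are measured in $L^2$. The lower bounds carry over to the uniform norm, but we do not know the exact uniform rate. With unrestricted weights we determine the exponent, and a logarithmic gap remains.

\begin{thebibliography}{99}\small
\bibitem{Barron} A.~R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. \emph{IEEE Trans. Inform. Theory} 39, 1993.
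\bibitem{BL} J. Bourgain and J. Lindenstrauss. Distribution of points on spheres and approximation by zonotopes. \emph{Israel J. Math.} 64, 1988.
\bibitem{Bredon} G.~E. Bredon. \emph{Introduction to Compact Transformation Groups}. Academic Press, 1972.
\bibitem{Candes} E.~J. Cand\`es. \emph{Ridgelets: Theory and Applications}. PhD thesis, Stanford University, 1998.
\bibitem{Carl} B. Carl. Inequalities of Bernstein--Jackson type and the degree of compactness of operators in Banach spaces. \emph{Ann. Inst. Fourier} 35, 1985.
\bibitem{CKP} B. Carl, I. Kyrezi and A. Pajor. Metric entropy of convex hulls in Banach spaces. \emph{J. London Math. Soc.} 60, 1999.
\bibitem{Lawrence} H. Lawrence. Barron's theorem for equivariant networks. \emph{NeurIPS Workshop on Symmetry and Geometry in Neural Representations}, 2022.
\bibitem{Maiorov} V.~E. Maiorov. On best approximation by ridge functions. \emph{J. Approx. Theory} 99, 1999.
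\bibitem{Makovoz} Y. Makovoz. Random approximants and neural networks. \emph{J. Approx. Theory} 85, 1996.
\bibitem{MSX} T. Mao, J.~W. Siegel and J. Xu. Approximation rates for shallow ReLU$^k$ neural networks on Sobolev spaces via the Radon transform. arXiv:2408.10996, 2024.
\bibitem{Maron} H. Maron, E. Fetaya, N. Segol and Y. Lipman. On the universality of invariant networks. \emph{ICML}, 2019.
\bibitem{Petrushev} P.~P. Petrushev. Approximation by ridge functions and neural networks. \emph{SIAM J. Math. Anal.} 30, 1998.
\bibitem{PR} R. Pollack and M.-F. Roy. On the number of cells defined by a set of polynomials. \emph{C. R. Acad. Sci. Paris} 316, 1993.
\bibitem{Ramacher} P. Ramacher. Singular equivariant asymptotics and Weyl's law. \emph{J. Reine Angew. Math.} 716, 2016.
\bibitem{SHLSD} J.~W. Siegel, S. Hordan, H. Lawrence, A. Syed and N. Dym. Quantitative approximation rates for group equivariant learning. arXiv:2602.20370, 2026.
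\bibitem{SX} J.~W. Siegel and J. Xu. Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks. \emph{Found. Comput. Math.} 24, 2024.
\bibitem{SGXII} S. Sonoda, L. Galimberti, Y. Xu, I. Ishikawa and M. Ikeda. Constructive universal approximation by infinite-dimensional neural networks via Gaussian-weighted ridgelet transform. arXiv:2610.24293, 2026.
\bibitem{SII} S. Sonoda, I. Ishikawa and M. Ikeda. Universality of group convolutional neural networks based on ridgelet analysis on groups. \emph{NeurIPS}, 2022.
\bibitem{TJ} B. Tahmasebi and S. Jegelka. The exact sample complexity gain from invariances for kernel regression. \emph{NeurIPS}, 2023.
\bibitem{Warren} H.~E. Warren. Lower bounds for approximation by nonlinear manifolds. \emph{Trans. Amer. Math. Soc.} 133, 1968.
\bibitem{YB} Y. Yang and A. Barron. Information-theoretic determination of minimax rates of convergence. \emph{Ann. Statist.} 27, 1999.
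\bibitem{YZ} Y. Yang and W. Zhu. Statistical learning guarantees for group-invariant Barron functions. arXiv preprint, 2025.
\bibitem{Yarotsky} D. Yarotsky. Universal approximations of invariant maps by neural networks. \emph{Constr. Approx.} 55, 2022.
\end{thebibliography}

\appendix
\section{Proofs}

\paragraph{Additional Notation.}
We write $\ip{z}=(1+|z|^2)^{1/2}$ and $\widehat f(\xi)=\int f(x)e^{-i\xi\cdot x}\dd x$. The exponent $M>d$ may be taken as large as needed, at the cost of the implied constants. The distance between orbits in $\Theta$ is $D(\theta,\theta')=\min_h|h\theta-\theta'|$.

\subsection{Orbit Volumes and Separated Sets}
For all $a,a',z\in V$ and $\tau\ge1$,
\begin{equation}\label{eq:v}
\big|\{h:|ha-z|\le\delta\}\big|\le v(a,2\delta),\qquad
v(a',\delta)\le v(a,\delta+2|a-a'|),\qquad
v(a,\tau\delta)\lesssim\tau^dv(a,\delta).
\end{equation}
The first two bounds follow from the triangle inequality and the invariance of Haar measure. The third follows from the first by covering a ball of radius $\tau\delta$ with $O(\tau^d)$ balls of radius $\delta/2$. In particular, $v(a,\delta)\gtrsim\delta^d$ for bounded $a$ and $\delta$. Summing over dyadic shells gives
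\begin{equation}\label{eq:tail}
\int_H\ip{(ha-z)/\delta}^{-M}\dd h\lesssim v(a,\delta).
\end{equation}
For $a\in\Sp$ and $\delta\le1$ we also have
\begin{equation}\label{eq:tube}
\operatorname{vol}\{z\in\Sp:\dist(z,Ha)\le\delta\}\asymp\delta^{d-1}/v(a,\delta).
\end{equation}
Indeed, $\int_\Sp|\{h:|ha-z|\le\delta'\}|\,\dd z\asymp\delta'^{\,d-1}$ by Fubini's theorem. For $\delta'=\delta$, the integrand is supported in the tube and is at most $v(a,2\delta)$. For $\delta'=2\delta$, it is at least $v(a,\delta)$ on the tube. In the same way, the $\delta$-tube around any orbit in $V$ has volume $\asymp\delta^d/v(a,\delta)$.

The function $\delta_t$ is $H$-invariant. For $a\in\Sp$, $t\le1$ and $\tau\ge1$, its definition and \eqref{eq:v} give
\begin{equation}\label{eq:delta}
t\le\delta_t(a)^\kappa v(a,\delta_t(a))\lesssim t,\qquad
t^{1/\kappa}\le\delta_t(a)\lesssim t^{1/(\kappa+d)},\qquad
\delta_t\le\delta_{\tau t}\le\tau^{1/\kappa}\delta_t .
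\end{equation}
It also varies slowly:
\begin{equation}\label{eq:slow}
|a-a'|\le\tau\delta_t(a)\quad\Longrightarrow\quad\tau^{-d}\delta_t(a)\lesssim\delta_t(a')\le3\tau\delta_t(a).
\end{equation}
To see this, write $\delta=\delta_t(a)$ and $\delta'=\delta_t(a')$. The upper bound follows from $v(a',3\tau\delta)\ge v(a,\delta)$. If $\delta'\le\delta$, then $t\le\delta'^\kappa v(a,3\tau\delta)\lesssim(\delta'/\delta)^\kappa\tau^dt$, which gives the lower bound.

For points $\theta_j=(a_j,b_j)\in\Theta$ and a given $t$, we write $\delta_j=\delta_t(a_j)$ and $v_j=v(a_j,\delta_j)$. For $A\ge1$, the points are \emph{$A$-separated} if $D(\theta_i,\theta_j)\ge A\max(\delta_i,\delta_j)$ whenever $i\ne j$.

\begin{lem}\label{lem:net}
\textup{(i)} For an $A$-separated set, $\theta\in\Theta$ and $\tau\ge1$, there are $O(\tau^{C})$ indices $j$ with $D(\theta,\theta_j)\le\tau\delta_j$. The constants do not depend on $A$ or $t$.

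\textup{(ii)} Fix $A$ and a nondegenerate interval $I\subset[-2,2]$. For small $t$, a maximal $A$-separated subset of $\Sp\times I$ has $\asymp N(t)$ points, and every $\theta\in\Sp\times I$ satisfies $D(\theta,\theta_j)\lesssim\delta_j$ for some $j$.
\end{lem}
\begin{proof}
(i) Let $\theta=(a,b)$. By \eqref{eq:slow}, these indices satisfy $\delta_t(a)/(3\tau)\le\delta_j\lesssim\tau^d\delta_t(a)$. After being moved by $H$, the points lie in a ball of radius $O(\tau^{d+1}\delta_t(a))$ and are at least $\delta_t(a)/(3\tau)$ apart. Compare volumes.

(ii) By maximality, $D(\theta,\theta_j)<A\max(\delta_t(a),\delta_j)$ for some $j$, and then $\delta_t(a)\asymp\delta_j$ by \eqref{eq:slow}. The measure $t\,\delta_t(a)^{-(d+\kappa)}\dd a\,\dd b$ on $\Sp\times I$ has total mass $\asymp N(t)$. By \eqref{eq:tube}--\eqref{eq:slow}, it gives mass $\asymp1$ to $\{D(\cdot,\theta_j)<c\delta_j\}$ for each fixed $c>0$. These sets are disjoint for $c=1/2$, and they cover $\Sp\times I$ for large $c$.
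\end{proof}

\subsection{Proposition~\ref{prop:count}}\label{app:count}
\begin{proof}
We prove a more general claim by induction on $d\ge1$. Fix $\mu\ge1$ and $Q\ge0$. Put $\zeta(y)=(Q+q(y))/(\mu+r(y))$, and fix $\zeta_*\ge\max_{y\ne0}\zeta(y)$. Define $\delta_t$ with $\mu$ in place of $\kappa$. Define $Z_j$ and $\ell\ge0$ as in Definition~\ref{dfn:beta}, starting from $Z_1=\{y\ne0:\zeta(y)=\zeta_*\}$. These sets are invariant under $H$ and under dilations. The claim is that, for $0<t\le1$,
\begin{equation}\label{eq:claim}
N(t):=t\int_\Sp\delta_t(y)^{-(d+Q+\mu)}\dd y\ 
\begin{cases}
\asymp t^{-\zeta_*}\log^{\ell-1}(2/t)&\text{if }\ell\ge1,\\
\lesssim t^{c-\zeta_*}\text{ for some }c>0&\text{if }\ell=0.
\end{cases}
\end{equation}
The first assertion of the proposition is the case $\mu=\kappa$, $Q=0$, $\zeta_*=1/(2\beta)$.

It suffices to treat small $t$. The scaling identity
\begin{equation}\label{eq:scale}
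\delta_t(\tau y)=\tau\,\delta_{t/\tau^\mu}(y)\qquad(\tau>0)
\end{equation}
and \eqref{eq:delta} allow us to integrate over any neighborhood of $\Sp$ within $\{1/2\le|y|\le2\}$ instead of over $\Sp$. By compactness, we only need the contribution of a small neighborhood of each $a\in\Sp$.

\medskip\noindent\textbf{Step 1 (Passage to a slice).}
Let $K=H_a$, and write $N_a=F\oplus V'$, where $F$ is the $K$-fixed subspace and $V'$ is its orthogonal complement. Then $d'=\dim V'=d-r(a)-q(a)<d$. Primes will refer to the action of $K$ on $V'$ with parameters
\[
\mu'=\mu+r(a),\qquad Q'=Q+q(a),
\]
and the same $\zeta_*$. Note that $d'+Q'+\mu'=d+Q+\mu$ and $\zeta(a)=Q'/\mu'$.

Let $y=a+z+y'$ with small $z\in F$ and $y'\in V'$. By the slice theorem, $H_y=K_{y'}$, and $N_y$ is isomorphic to $F\oplus N'_{y'}$ as a representation of this group. Hence
\[
r(y)=r(a)+r'(y'),\qquad q(y)=q(a)+q'(y'),\qquad\zeta(y)=\zeta'(y').
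\]
So the induction hypothesis applies to $V'$ if $V'\neq0$. For $y'\ne0$, induction on $j$ shows that $y\in Z_j$ if and only if $y'\in Z_j'$.

Suppose that $\zeta(a)=\zeta_*$. Then every $y'\in Z_1'$ has $r'(y')>0$, because $q'(y')\ge1$. Hence $a\in Z_{j+1}$ if and only if $Z_j'\ne\emptyset$. Put $\ell_a=\ell'+1$ in this case and $\ell_a=\ell'$ otherwise, with $\ell'=0$ if $V'=0$. We have shown that $\ell=\max_a\ell_a$.

Next, let $\mathfrak m$ be a complement of the Lie algebra of $K$ in that of $H$, so $\dim\mathfrak m=r(a)$. Elements of $H$ near $K$ have the form $h=\exp(X)g$ with small $X\in\mathfrak m$ and $g\in K$, and there $\dd h\asymp\dd X\,\dd g$. All other elements move $y$ by a distance bounded below. The map $(X,w)\mapsto\exp(X)(a+w)$ on $\mathfrak m\times N_a$ is a diffeomorphism near the origin, so $|hy-y|\asymp|X|+|gy'-y'|$. Together with \eqref{eq:v} and \eqref{eq:delta}, this gives
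\begin{equation}\label{eq:slice}
v(y,\delta)\asymp\delta^{r(a)}v'(y',\delta)\quad(\delta\le1),\qquad\delta_t(y)\asymp\delta_t'(y').
\end{equation}

\medskip\noindent\textbf{Step 2 (Radial integration).}
By \eqref{eq:slice}, the contribution of a neighborhood of $a$ is comparable to
$t\int_{|y'|\le\tau_0}\delta_t'(y')^{-(d'+Q'+\mu')}\dd y'$
for a fixed small $\tau_0$. On $|y'|\le t^{1/\mu'}$ we have $\delta_t'\asymp t^{1/\mu'}$. On the rest we use polar coordinates and \eqref{eq:scale}. The contribution is therefore comparable to
\begin{equation}\label{eq:rec}
t^{-\zeta(a)}+\int_{t^{1/\mu'}}^{\tau_0}\tau^{-Q'}N'(t/\tau^{\mu'})\,\frac{\dd\tau}{\tau},
\end{equation}
where the integral is absent if $V'=0$.

\medskip\noindent\textbf{Step 3 (Induction).}
If $\ell'\ge1$, the integral in \eqref{eq:rec} is comparable to
\[
t^{-\zeta_*}\int_{t^{1/\mu'}}^{\tau_0}\tau^{\mu'(\zeta_*-\zeta(a))}\log^{\ell'-1}(2\tau^{\mu'}/t)\,\frac{\dd\tau}\tau .
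\]
This has the order $t^{-\zeta_*}\log^{\ell'-1}(2/t)$ when $\zeta(a)<\zeta_*$, and $t^{-\zeta_*}\log^{\ell'}(2/t)$ when $\zeta(a)=\zeta_*$.

If $\ell'=0$, the integral is $\lesssim t^{c-\zeta_*}\int_{t^{1/\mu'}}^{\tau_0}\tau^{\mu'(\zeta_*-\zeta(a)-c)}\dd\tau/\tau$. When $\zeta(a)=\zeta_*$, this is $O(t^{-\zeta_*})$, so \eqref{eq:rec} is $\asymp t^{-\zeta_*}$. When $\zeta(a)<\zeta_*$, we may assume $c<\zeta_*-\zeta(a)$, and \eqref{eq:rec} is $O(t^{c-\zeta_*})$.

In all four cases, the contribution obeys \eqref{eq:claim} with $\ell_a$ in place of $\ell$. Since $\ell=\max_a\ell_a$, the claim follows.

\medskip\noindent\textbf{Step 4 (The mean of $v$).}
The second assertion follows by the same induction. The set $\{r=r_0\}$ is nonempty and Zariski open, hence dense. So $r(a)+r_0'=r_0$. If $V'=0$, then \eqref{eq:slice} gives the local bound directly. Otherwise $r_0'<d'$, and the contribution of a neighborhood of $a$ is
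\[
\lesssim\delta^{r(a)}\Big(\delta^{d'}+\int_\delta^1\tau^{d'-1}(\delta/\tau)^{r_0'}\dd\tau\Big)\lesssim\delta^{r_0}.\qedhere
\]
\end{proof}

We will use the proposition in the following form: for fixed $c>0$ and large $n$,
\begin{equation}\label{eq:tn}
t=c\,(n/\log^{\ell-1}n)^{-2\beta}\quad\Longrightarrow\quad N(t)\asymp n,\quad\sqrt{t/n}\asymp\eps(n).
\end{equation}
Taking $c$ small makes $N(t)/n$ exceed any prescribed constant.

\subsection{Fourier Expression and Discretization}
Fix a radial $\chi\in C_c^\infty(\RR^d)$, and put $\Phi_\theta=\widehat{\chi\sigma_\theta}$. Let $\widetilde\chi(z,\eta)$ be the Fourier transform of $\chi$ in the last $d-1$ variables. Choose a rotation $O_a$ that maps the first basis vector to $a$, and write $O_a^{-1}\xi=(\omega,\eta)$. Then $\omega=a\cdot\xi$, $|\eta|=\dist(\xi,\RR a)$, and
\begin{equation}\label{eq:symbol}
\Phi_\theta(\xi)=e^{-ib\omega}m(b,\omega,\eta),\qquad
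|\partial_b^i\partial_\omega^j\partial_\eta^\alpha m|\lesssim\ip{\omega}^{-k-1-j}\ip{\eta}^{-M}\quad(|b|\le2).
\end{equation}
Here $m=\int_0^\infty z^ke^{-iz\omega}\widetilde\chi(z+b,\eta)\,\dd z$, and the bound follows from $k+1+j$ integrations by parts in $z$. We put $L=d+k+1$.

\begin{lem}\label{lem:cancel}
Let $\nu$ be a signed measure on $\{\theta\in\Theta:|\theta-\theta_0|\le\delta\}$, where $\delta\le1/2$. If $\nu$ annihilates all polynomials in $\theta$ of degree less than $L$, then $\|S[\nu]\|^2\lesssim\|\nu\|^2\delta^\kappa v(a_0,\delta)$.
\end{lem}
\begin{proof}
Assume $\|\nu\|=1$, and take $\chi=1$ on $B$. By Plancherel's theorem, it suffices to bound $\Pi\int\Phi_\theta\,\dd\nu$ in $L^2(\RR^d)$.

Put $w_a(\xi)=\ip{\dist(\xi,\RR a)}^{-M}$. On the sphere $|\xi|=\lambda\ge1$, the surface integral of $\Pi w_a$ equals that of $w_a$, which is $O(1)$. On the same sphere, $\dist(\xi,\RR ha)\asymp\lambda\min_\pm|ha\mp\xi/\lambda|$, so $\Pi w_a\lesssim v(a,1/\lambda)$ by \eqref{eq:tail}. Therefore
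\begin{equation}\label{eq:shell}
\int_{|\xi|=\lambda}(\Pi w_a)^2\lesssim v(a,1/\lambda).
\end{equation}

Since $\ip{\xi}\le\ip{\omega}\ip{\eta}$, \eqref{eq:symbol} gives $|\Phi_\theta(\xi)|\lesssim\ip{\xi}^{-k-1}w_a(\xi)$. By Minkowski's inequality, \eqref{eq:shell} and \eqref{eq:v}, the squared norm over $|\xi|\ge1/\delta$ is
\[
\lesssim\sup_{|a-a_0|\le\delta}\int_{1/\delta}^\infty\lambda^{-2k-2}v(a,1/\lambda)\,\dd\lambda\lesssim\delta^\kappa v(a_0,\delta).
\]

For $|\xi|\le1/\delta$, use $b$ and the projection of $a$ onto $a_0^\perp$ as coordinates. These are linear functions of $\theta$. Choose $O_a$ smoothly in them, with bounds independent of $a_0$. By \eqref{eq:symbol}, the derivatives of $\Phi_\theta(\xi)$ of order $L$ are $O(\ip{\xi}^{L-k-1}w_a(\xi))$. Also $w_a(\xi)\asymp w_{a_0}(\xi)$ when $|a-a_0|\le2\delta$. Taylor's theorem and the vanishing moments give
\[
\Big|\int\Phi_\theta(\xi)\,\dd\nu\Big|\lesssim\delta^L\ip{\xi}^{L-k-1}w_{a_0}(\xi).
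\]
By \eqref{eq:shell} and \eqref{eq:v}, the squared norm over $|\xi|\le1/\delta$ is thus
\[
\lesssim\delta^{2L}+\delta^{2L}\int_1^{1/\delta}\lambda^{2L-2k-2}(\lambda\delta)^{-d}v(a_0,\delta)\,\dd\lambda\lesssim\delta^\kappa v(a_0,\delta),
\]
because $2L>\kappa+d$ and $v(a_0,\delta)\gtrsim\delta^d$.
\end{proof}

\begin{lem}\label{lem:sample}
Let $\gamma=\sum_{i=1}^N\gamma_i$, where each $\gamma_i$ has constant sign and is supported in $\{D(\cdot,\theta_i)\le\tau_i\}$ with $0<\tau_i\le1/2$. Then there is a measure $\gamma'$ on $\Theta$ with $O(N)$ atoms such that
\[
\|\gamma'\|\le\sum_i\|\gamma_i\|,\qquad
\|S[\gamma]-S[\gamma']\|^2\lesssim\sum_i\|\gamma_i\|^2\tau_i^\kappa v(a_i,\tau_i).
\]
\end{lem}
\begin{proof}
The map $\theta\mapsto\sigma_\theta\in L^2(B)$ is continuous, so up to an arbitrarily small error we may assume that each $\gamma_i$ is finitely supported. Since $\Pi\sigma_{h\theta}=\Pi\sigma_\theta$, we may then move its atoms into $\{|\theta-\theta_i|\le\tau_i\}$.

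Consider the measures on these atoms that have the same sign as $\gamma_i$ and the same moments of degree less than $L$. They form a polytope. Each vertex has $O(1)$ atoms, because there are $O(1)$ equality constraints, and it has mass $\|\gamma_i\|$. Write $\gamma_i$ as the expectation of a random vertex $\gamma_i'$, independently for different $i$. Then
\[
\mathbb E\Big\|\sum_iS[\gamma_i-\gamma_i']\Big\|^2=\sum_i\mathbb E\|S[\gamma_i-\gamma_i']\|^2,
\]
and Lemma~\ref{lem:cancel} bounds each term.
\end{proof}

\subsection{Pooled Ridgelets}
Fix a nonzero radial $\chi\in C_c^\infty(\RR^d)$ supported in $B$, with $\chi\ge0$ and $\widehat\chi\ge0$. The convolution of a small nonnegative radial bump with itself will do. Fix a nonzero Schwartz function $\rho$ on $\RR$ with $\widehat\rho\ge0$ supported in $[1,2]$. For a function $\psi$ on $\RR$, write $\psi_{\theta,\delta}(x)=\psi((a\cdot x-b)/\delta)$. Given points $\theta_j$ and choices $\psi^j\in\{\pm\operatorname{Re}\rho,\pm\operatorname{Im}\rho\}$, put
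\[
u_j=\frac{\chi\,\Pi\psi^j_{\theta_j,\delta_j}}{\delta_j^{k+1}v_j},\qquad
\phi_j(\theta)=\ip{\sigma_\theta,u_j}=\ip{\Pi\sigma_\theta,u_j}.
\]
For invariant $f$, the number $\ip{f,u_j}$ is a normalized sample of the ridgelet transform of $\chi f$.

\begin{lem}\label{lem:test}
There are constants $b_0\in(0,1]$ and $c_0,C_0>0$ with the following property. Let $A\ge1$, let $t$ be small in terms of $A$, and let $\theta_1,\dots,\theta_N\in\Sp\times[b_0/2,b_0]$ be $A$-separated. Put $\eta_A=C_0A^{-d}$. For every choice of the $\psi^j$:
\begin{itemize}
\item[\textup{(a)}] for each $\theta\in\Theta$ there is an index $j(\theta)$ with $\sum_{j\ne j(\theta)}|\phi_j(\theta)|\le\eta_A$;
\item[\textup{(b)}] $\|\sum_jz_ju_j\|\le C_0\sqrt{N/t}$ for all $z\in[-1,1]^N$.
\end{itemize}
For a suitable choice of the $\psi^j$:
\begin{itemize}
\item[\textup{(c)}] there are $\theta_j'\in\Theta$ with $\phi_j(\theta_j')\ge c_0$ for all $j$.
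\end{itemize}
\end{lem}
\begin{proof}
\textbf{Step 1 (Ridgelet transform of a neuron).}
Let $\theta,\theta'\in\Theta$ and $\delta\le1$, and write $O_{a'}^{-1}a=(c,p)$, so that $c^2+|p|^2=1$. By Fourier inversion and \eqref{eq:symbol},
\[
\int\chi\sigma_{\theta'}\overline{\rho_{\theta,\delta}}
=\frac1{2\pi}\int_1^2\widehat\rho(s)\,e^{is(b-cb')/\delta}\,m(b',cs/\delta,ps/\delta)\,\dd s .
\]
The last factor and each of its derivatives in $s$ are $O(\delta^{k+1}\ip{p/\delta}^{-M})$, because $\ip{c/\delta}\ip{p/\delta}\ge1/\delta$. Integration by parts gives a further factor $\ip{(b-cb')/\delta}^{-M}$. Since $|p|+|b-cb'|\gtrsim\min_\pm|\theta\mp\theta'|$, we obtain
\begin{equation}\label{eq:ridge}
\Big|\int\chi\sigma_{\theta'}\overline{\rho_{\theta,\delta}}\Big|\lesssim\delta^{k+1}\sum_\pm\ip{(\theta\mp\theta')/\delta}^{-M}.
\end{equation}
The same bound holds with $\psi^j$ in place of $\rho$, and with $\chi^2$ in place of $\chi$.

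\medskip\noindent\textbf{Step 2 (Localization).}
Average \eqref{eq:ridge} over $H$, spending part of the decay on \eqref{eq:tail}. This gives
\[
|\phi_j(\theta)|+|\ip{\sigma_\theta,\chi u_j}|\lesssim\sum_\pm\ip{D(\pm\theta,\theta_j)/\delta_j}^{-M}.
\]
At most one index satisfies $\min_\pm D(\pm\theta,\theta_j)<A\delta_j/2$. Two such indices with the same sign would contradict separation. Two with opposite signs would contradict $b_i+b_j\ge b_0$ when $t$ is small. Summing over the other indices in dyadic shells, with Lemma~\ref{lem:net}(i) and large $M$, proves (a). It also shows that
\begin{equation}\label{eq:sum}
\sup_{\theta\in\Theta}\sum_j|\ip{\sigma_\theta,\chi u_j}|\lesssim1 .
\end{equation}

\medskip\noindent\textbf{Step 3 (Ridgelets as networks).}
Put $g(z)=\delta_j^k\psi^j((z-b_j)/\delta_j)$. Then $\|g^{(k+1)}\|_{L^1(\RR)}\lesssim1$, and the derivatives of $g$ at $-2$ up to order $k$ are $O(1)$. Taylor's formula on $[-1,1]$ writes $g$ as $\frac1{k!}\int_{-2}^2g^{(k+1)}(b)\sigma(z-b)\,\dd b$ plus a bounded polynomial of degree at most $k$. Such polynomials are spanned by any $k+1$ fixed functions $\sigma(z-b)$ with distinct $b\in[-2,-1)$. Hence, on $B$,
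\begin{equation}\label{eq:asnet}
\delta_j^k\,\Pi\psi^j_{\theta_j,\delta_j}=S[\nu_j],\qquad\|\nu_j\|\lesssim1 .
\end{equation}
It follows that $U=\sum_jz_ju_j$ equals $\chi S[\nu]$ with $\|\nu\|\lesssim\sum_j(\delta_j^\kappa v_j)^{-1}\le N/t$. By \eqref{eq:sum}, $\|U\|^2=\int\ip{\sigma_\theta,\chi U}\,\dd\nu\lesssim N/t$. This proves (b).

\medskip\noindent\textbf{Step 4 (No cancellation under pooling).}
We have $\int\chi|\Pi\rho_{\theta,\delta}|^2=\int_HJ_b(ha)\,\dd h$, where
\[
J_b(a')=\int\chi\,\rho_{(a,b),\delta}\,\overline{\rho_{(a',b),\delta}}
=\frac{\delta^2}{4\pi^2}\iint\widehat\rho(\delta\omega)\widehat\rho(\delta\omega')\,\widehat\chi(\omega a-\omega'a')\,e^{-ib(\omega-\omega')}\dd\omega\,\dd\omega'.
\]
Here $\omega,\omega'\in[1/\delta,2/\delta]$ and $|\omega a-\omega'a'|^2=(\omega-\omega')^2+\omega\omega'|a-a'|^2$.

For $b=0$ the integrand is nonnegative. Since $\widehat\chi(0)>0$, there is $c>0$ such that $J_0(a')\gtrsim\delta$ whenever $|a-a'|\le c\delta$. So $\int_HJ_0(ha)\,\dd h\gtrsim\delta v(a,\delta)$ by \eqref{eq:v}. On the other hand, $|e^{-ib(\omega-\omega')}-1|\le|b||\omega-\omega'|$, and the decay of $\widehat\chi$ gives
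\[
|J_b(a')-J_0(a')|\lesssim|b|\,\delta\,\ip{(a-a')/\delta}^{-M}.
\]
By \eqref{eq:tail}, we conclude that $\int\chi|\Pi\rho_{\theta,\delta}|^2\gtrsim\delta v(a,\delta)$ for $|b|\le b_0$, if $b_0$ is small enough.

Let $\psi^j$ be whichever of $\operatorname{Re}\rho$ and $\operatorname{Im}\rho$ carries at least half of this integral at $(\theta_j,\delta_j)$. Then $\int\phi_j\,\dd\nu_j=\ip{S[\nu_j],u_j}\gtrsim1$ by \eqref{eq:asnet}. So $\sup|\phi_j|\gtrsim1$, and changing the sign of $\psi^j$ if necessary proves (c).
\end{proof}

Suppose that $\eta_A<c_0$. Then (a) and (c) force $j(\theta_j')=j$. For $s\in[-1,1]^N$, the function $f_s=N^{-1}\sum_js_j\Pi\sigma_{\theta_j'}$ belongs to $\cB_H$. If $z\in[-1,1]^N$ and all $s_jz_j\ge0$, then
\begin{equation}\label{eq:corr}
\Big\langle f_s,\sum_jz_ju_j\Big\rangle\ge\frac1N\sum_j\big(c_0s_jz_j-\eta_A|s_j|\big).
\end{equation}

\subsection{Unrestricted Weights}
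\begin{lem}\label{lem:warren}
Let $\cF\subset L^2(B)$ be bounded. Suppose that, for some $c>0$, its elements are uniformly within $O(\Delta^{-c})$ of the polynomials of degree at most $\Delta$. Then for each $p>0$ there is an integer $C$ such that, for $n\ge2$,
\[
e_{\lceil Cn\log n\rceil}(\cF)\le\Err\big(\cF,\NN_n^H(\infty)\big)+Cn^{-p}.
\]
\end{lem}
\begin{proof}
Take $\Delta=\lceil n^{p/c}\rceil$. Let $P_\Delta$ be the orthogonal projection onto the polynomials of degree at most $\Delta$, and let $\pi_1,\dots,\pi_K$ be an orthonormal basis of them.

For $a\in\Sp$ and a polynomial $\pi$ of degree at most $\Delta$, the integral of $\pi$ over $B\cap\{a\cdot x=z\}$ is $(1-z^2)^{(d-1)/2}$ times a polynomial of degree $O(\Delta)$ in $(a,z)$. It suffices to check this for powers of linear forms, where it follows from the binomial theorem and rotational symmetry. Apply this to $\pi=\Pi\pi_j$, multiply by $\sigma(z-b)$, and integrate. We find that $\ip{\Pi\sigma_\theta,\pi_j}$ is a polynomial of degree $O(\Delta)$ in
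\[
a,\quad b,\quad\bar b,\quad(1-\bar b^2)^{1/2},\quad\arccos\bar b,
\]
where $\bar b$ is the point of $[-1,1]$ nearest to $b\in\RR$. We treat these as independent variables. Nonzero filters can be normalized, and zero filters contribute a constant. So the coordinates of $P_\Delta g$, for $g\in\NN_n^H(\infty)$, are polynomials of degree $O(\Delta)$ in $O(n)$ variables.

Each $f\in\cF$ is within $\Err(\cF,\NN_n^H(\infty))+O(n^{-p})$ of some $P_\Delta g$ of bounded norm. Compare each coordinate with all multiples of $n^{-p}K^{-1/2}$ in this bounded range. There are $n^{O(1)}$ comparisons, and so $2^{O(n\log n)}$ outcomes by (F2). Two projections with the same outcome are within $n^{-p}$ of each other.
\end{proof}

The hypothesis holds for $\cW_H^s$ by Jackson's theorem. It holds for $\cB_H$ because $\sigma(z-b)$ is within $O(\Delta^{-1/3})$ in $L^2[-1,1]$ of a polynomial of degree $\Delta$, uniformly in $|b|\le2$. For $k\ge1$ this is again Jackson's theorem. For $k=0$, first replace the step by a ramp of width $\Delta^{-2/3}$.

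In the remaining proofs we assume that $n$ is large, which suffices by monotonicity.

\subsection{Theorem~\ref{thm:rate}}\label{app:first}
\begin{proof}
\textbf{Step 1 (Upper bound).}
Let $\|\gamma\|\le1$. Take $t$ as in \eqref{eq:tn} and a maximal $1$-separated subset of $\Theta$. By Lemma~\ref{lem:net}, we can partition $\Theta$ into $O(n)$ Borel sets, the $j$th of which lies in $\{D(\cdot,\theta_j)\le C\delta_j\}$. Restrict the positive and negative parts of $\gamma$ to these sets. Divide each restriction into as few equal parts of mass at most $1/n$ as possible. There are $O(n)$ parts in total. By Lemma~\ref{lem:sample}, \eqref{eq:v} and \eqref{eq:delta}, there is a network with $O(n)$ channels and total weight at most $1$ whose squared error is $O(t/n)=O(\eps(n)^2)$. Since $\eps(Cn)\asymp\eps(n)$, both upper bounds follow.

\medskip\noindent\textbf{Step 2 (Lower bound).}
Fix $A$ with $(1+\Lambda)\eta_A\le c_0/4$. By \eqref{eq:tn} and Lemma~\ref{lem:net}, we can apply Lemma~\ref{lem:test} with $2n\le N\lesssim n$ and $\sqrt{t/N}\asymp\eps(n)$. Let $f=f_{(1,\dots,1)}$, and let $g=\sum_{i=1}^nc_i\Pi\sigma_{\vartheta_i}\in\NN_n^H(\Lambda)$.

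Let $U$ be the sum of those $u_j$ whose index is not among $j(\vartheta_1),\dots,j(\vartheta_n)$. There are at least $N/2$ of them. So $\ip{f,U}\ge c_0/2-\eta_A$ by \eqref{eq:corr}, while $|\ip{g,U}|\le\Lambda\eta_A$ by (a). By (b),
\[
\|f-g\|\ge\frac{c_0}{4\|U\|}\gtrsim\sqrt{t/N}\asymp\eps(n).
\]
The lower bound for unrestricted weights follows from Lemma~\ref{lem:warren} with $p>1/2+\beta$ and Theorem~\ref{thm:ent}, which we prove next.
\end{proof}

\subsection{Theorem~\ref{thm:ent}}
\begin{proof}
\textbf{Step 1 (Lower bound).}
Apply Lemma~\ref{lem:test} with $\eta_A\le c_0/2$, $8n\le N\lesssim n$ and $\sqrt{t/N}\asymp\eps(n)$. Suppose that $s',s''\in\{\pm1\}^N$ differ in at least $N/4$ places. Then \eqref{eq:corr} with $s=z=(s'-s'')/2$, together with (b), gives $\|f_{s'}-f_{s''}\|\gtrsim\eps(n)$. By (F3), there are more than $2^n$ functions with this separation.

\medskip\noindent\textbf{Step 2 (Multiscale decomposition).}
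For $m\ge m_0$, with $m_0$ a large constant, put $t_m=2^{-m}$ and $N_m=N(t_m)$. Take a maximal $1$-separated subset of $\Theta$ for $t_m$. Around each of its points put $E_j=\{\theta\in\Theta:|\theta-\theta_j|\le C\delta_j\}$, with $C$ so large that every orbit meets some $E_j$.

Choose interpolation nodes $y\in E_j$ for the restrictions to $E_j$ of the polynomials of degree less than $L$, so as to maximize the modulus of the interpolation determinant. There are $O(1)$ nodes, and the Lagrange functions satisfy $|l_y|\le1$ on $E_j$. Let $W_{m,j}$ be the span of the corresponding functions $\Pi\sigma_y$.

For $\theta\in\Theta$, choose $j$ and $h$ with $h\theta\in E_j$, and put $g_m(\theta)=\sum_yl_y(h\theta)\Pi\sigma_y\in W_{m,j}$. Lemma~\ref{lem:cancel} gives $\|\Pi\sigma_\theta-g_m(\theta)\|\lesssim\sqrt{t_m}$.

The difference $g_{m+1}(\theta)-g_m(\theta)$ therefore has norm $O(\sqrt{t_m})$. It lies in a space $W_{m,j}+W_{m+1,j'}$ of dimension $O(1)$. By \eqref{eq:delta} and \eqref{eq:slow}, the two cells involved have comparable radii, and the orbits of their centers are within a constant multiple of these radii. By Lemma~\ref{lem:net}(i), each $j'$ occurs with only $O(1)$ indices $j$. Taking orthonormal bases, we see that all the differences lie in the absolutely convex hull $K_m$ of $\asymp N_m$ vectors of norm $O(\sqrt{t_m})$. Enlarge $K_{m_0}$, keeping this property, to absorb $g_{m_0}(\theta)$. Then $\cB_H$ lies in the closure of $\sum_{m\ge m_0}K_m$.

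\medskip\noindent\textbf{Step 3 (Allocation of bits).}
Choose $m_*$ with $N_{m_*}\asymp n$, so that $\sqrt{t_{m_*}/n}\asymp\eps(n)$. By Proposition~\ref{prop:count}, there are $c,C>0$ with $2^{ci}\lesssim N_{m+i}/N_m\lesssim2^{Ci}$ for all $i\ge0$.

To $K_{m_*+i}$, for $i\ge0$, assign $\lfloor n/(1+i)^2\rfloor$ bits. By (F1), its covering radius is $O(2^{-i/2}(1+i)^{3/2}\eps(n))$. If the number of bits is zero, the trivial radius $O(\sqrt{t_{m_*+i}})$ obeys the same bound.

To $K_{m_*-i}$, for $i\ge1$, assign $\lceil C'iN_{m_*-i}\rceil$ bits. For large $C'$, the second part of (F1) gives the radius $O(2^{-i}\eps(n))$.

The bits add up to $O(n)$ and the radii to $O(\eps(n))$. Hence $e_n(\cB_H)\lesssim\eps(n)$.
\end{proof}

\subsection{Theorem~\ref{thm:fnn}}
\begin{proof}
Since $q\le d-r$, we have $\beta\ge\kappa/(2d)$, with equality exactly when $q(a)=d$ for some $a\neq0$. This means that $Ha$ is finite and $H_a$ is trivial, which happens for some $a$ exactly when $H$ is finite.

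The upper bound is Theorem~\ref{thm:rate} for the trivial group. For the lower bound, it suffices to find a radial target, because $\cB_{\gO(d)}\subset\cB_H$. We use Lemma~\ref{lem:test} for both $\gO(d)$ and the trivial group, with common constants; its proof allows $b_0$ to be decreased. Fix a large $A$, and let $\delta$ be small. Choose $N_1\asymp(A\delta)^{-1}$ biases $b_l\in[b_0/2,b_0]$ and $N_2\asymp(A\delta)^{1-d}$ directions $a_i\in\Sp$, each family with mutual distances at least $A\delta$. Until $A$ is chosen, constants do not depend on it.

For $\gO(d)$, the number $v=v(a,\delta)\asymp\delta^{d-1}$ does not depend on $a\in\Sp$. With $t=\delta^\kappa v$ and the points $(a_1,b_l)$, Lemma~\ref{lem:test} gives choices $\psi^l$, functions $u_l$, and the radial target $f=f_{(1,\dots,1)}$. For the trivial group, take $t=\delta^\kappa$, the points $(a_i,b_l)$ and the same $\psi^l$. The resulting functions $u_{il}$ satisfy (a) and (b). Since $f$ is radial, $\ip{f,u_{il}}=v\ip{f,u_l}$.

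Suppose that $N_1N_2\ge2n$, and let $g\in\NN_n^1(\Lambda)$. As before, let $U$ be the sum of the $u_{il}$ whose index is not $j(\vartheta)$ for any neuron $\vartheta$ of $g$. Let $z_l$ be the fraction of the indices $i$ retained for a given $l$. The mean of the $z_l$ is at least $1/2$, so \eqref{eq:corr} gives
\[
\ip{f,U}=vN_2\Big\langle f,\sum_lz_lu_l\Big\rangle\ge vN_2(c_0/2-\eta_A)\gtrsim A^{1-d}.
\]
By (a), $|\ip{g,U}|\le\Lambda C_0A^{-d}$. Choose $A$ so large that this is at most half of the preceding lower bound, and then choose $\delta\asymp n^{-1/d}$. By (b),
\[
\|f-g\|\gtrsim\big(\delta^\kappa/(N_1N_2)\big)^{1/2}\asymp n^{-1/2-\kappa/(2d)}.\qedhere
\]
\end{proof}

\subsection{Theorem~\ref{thm:sob}}\label{app:last}
\begin{proof}
\textbf{Step 1 (A square-integrable parameter distribution).}
Put $s_0=(d+\kappa)/2$, and let $\delta$ be small. Truncating the Fourier transform of a target to $|\xi|\le1/\delta$ changes it by $O(\delta^s)$ in $L^2$. It produces a smooth invariant function $f$ with $\|f\|_{W^{s_0,2}}\lesssim\delta^{s-s_0}$. Fourier inversion in polar coordinates gives
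\[
f(x)=\int_\Sp g_a(a\cdot x)\,\dd a,\qquad
g_a(z)=\frac1{2(2\pi)^d}\int_\RR\widehat f(\omega a)|\omega|^{d-1}e^{i\omega z}\dd\omega .
\]
By Plancherel's theorem,
\[
\int_\Sp\|g_a\|^2_{W^{k+1,2}(\RR)}\dd a\lesssim\int|\widehat f(\xi)|^2\ip{\xi}^{d-1+2(k+1)}\dd\xi\asymp\|f\|^2_{W^{s_0,2}}.
\]
Apply Taylor's formula to $g_a$ at $-1$. The Taylor polynomial can be written as $\int_{-2}^{-1}\pi_a(b)(z-b)^k\dd b$, where $\pi_a$ is a polynomial of degree at most $k$ that depends linearly on it. Since $f=\Pi f$, we obtain $f=S[\gamma]$ on $B$ for a density $\gamma$ with $\|\gamma\|_{L^2(\Theta)}\lesssim\delta^{s-s_0}$.

\medskip\noindent\textbf{Step 2 (Upper bound).}
Take a maximal set of points $\theta_j\in\Theta$ at mutual $D$-distance at least $\delta$. By \eqref{eq:v} and \eqref{eq:tube}, each of the disjoint sets $\{D(\cdot,\theta_j)<\delta/2\}$ has mass $\asymp1$ for the measure $\delta^{-d}v(a,\delta)\,\dd a\,\dd b$. By Proposition~\ref{prop:count}, there are $O(\delta^{r_0-d})=O(\delta^{-q_0})$ points.

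Partition $\Theta$ into sets $E_j\subset\{D(\cdot,\theta_j)\le\delta\}$. Their volumes are $O(\delta^d/v(a_j,\delta))$. Apply Lemma~\ref{lem:sample} to the positive and negative parts of $\gamma$ on these sets. By the Cauchy--Schwarz inequality, we obtain a network with $O(\delta^{-q_0})$ channels and squared error
\[
\lesssim\sum_j\|\gamma\|_{L^1(E_j)}^2\delta^\kappa v(a_j,\delta)\lesssim\delta^{d+\kappa}\|\gamma\|^2_{L^2(\Theta)}\lesssim\delta^{2s}.
\]
Now take $\delta\asymp n^{-1/q_0}$.

\medskip\noindent\textbf{Step 3 (Lower bound).}
Choose $x_0$ with $|x_0|=1/2$ and $r(x_0)=r_0$. The identity component of its stabilizer acts trivially on the slice, so \eqref{eq:slice} gives $v(x,\delta)\asymp\delta^{r_0}$ on an invariant neighborhood of $x_0$. The $\delta$-tubes around orbits there have volume $\asymp\delta^{q_0}$. So the neighborhood contains $N\asymp\delta^{-q_0}$ orbits $Hx_j$ at mutual distance at least $3\delta$.

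Let $\varphi\ge0$ be smooth, supported in $B$, and equal to $1$ on $B/2$. Put $\varphi_j=\delta^{-r_0}\Pi[\varphi((\cdot-x_j)/\delta)]$. These functions have disjoint supports. By \eqref{eq:v}, their derivatives of order $i$ are $O(\delta^{-i})$, and $\varphi_j\gtrsim1$ on the $\delta/4$-tube around $Hx_j$.

By interpolation between integer orders, $c\,\delta^s\sum_j\pm\varphi_j\in\cW_H^s$ for a small constant $c$ and all choices of signs. Two such functions whose signs differ in $N/4$ places are at distance $\gtrsim\delta^s$. By (F3), $e_n(\cW_H^s)\gtrsim n^{-s/q_0}$. Lemma~\ref{lem:warren} with $p>s/q_0$ completes the proof.
\end{proof}

\end{document}
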